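\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\EE}{\mathbb E}
\newcommand{\TT}{\mathbb T}
\newcommand{\cT}{\mathcal T}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\xs}{x^\star}
\newcommand{\hs}{h^\star}
\newcommand{\Xs}{X^\star}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{Global Geometry and Near-Optimal Sampling for Simultaneous Blind Deconvolution and Phase Retrieval with Structured Sensing Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
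This paper concerns the recovery of a field $x\in\CC^N$ and blur coefficients $h\in\RR^K$ from $I$ blurred diffraction patterns, that is, from $m=IN$ measurements. Liang, Qin, Zhu and Li replaced the sensing operator by a subgaussian surrogate and proved that Riemannian gradient descent (RGD) converges linearly when $m\gtrsim K(N+K)$. We treat the structured operator itself, with the Gaussian masks and source operators of their experiments. We first show that it violates their restricted isometry hypothesis. We then prove that its least-squares loss nevertheless has no spurious local minima when $I\gtrsim(K+\log^4N)\log^2N$. Finally, we give a polynomial-time initializer from which RGD converges linearly when $I\gtrsim(1+K\|x\|_4^4)\log N$, where $\|x\|_2=1$. For a typical field this means $m=O(N\log N)$ for every $K\le N$. The logarithm is necessary for dimension-free conditioning. Under noise of variance $\gamma^2\le\|h\|_2^2$, we obtain squared error $O(\gamma^2(N+K)/m)$.
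\end{abstract}

\noindent\textbf{Keywords:} Blind deconvolution, Phase retrieval, Structured tensor sensing, Geometric landscape, Sample complexity

\section{Introduction}

Blind deconvolution and phase retrieval (BDPR) must be solved together when a sample is imaged with partially coherent light: the detector loses the phase, and the unknown source blurs the intensity. Li et al.~\cite{LTW} wrote this problem as the recovery of a rank-one tensor from structured linear measurements. Ahmed et al.~\cite{AAH} and Pinilla et al.~\cite{PMS} obtained guarantees for different models, in which the convolution precedes the modulus.

The closest work to ours is that of Liang et al.~\cite{LQZL}. They proved that RGD converges linearly near the ground truth if the sensing operator has the rank-two tensor restricted isometry property (TRIP) with constant below $9/20$. Together with their spectral initializer, this gives recovery from $m\gtrsim K(N+K)$ subgaussian measurements. For the structured operator they observed linear convergence numerically, and they left its proof, the TRIP and the landscape open. There is limited room for improvement within the surrogate. For Gaussian sensing with $K=N$, Luo and Zhang~\cite{LZ} showed that order $N^{3/2}$ measurements suffice, and gave low-degree evidence that polynomial-time methods need this many.

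More is known when there is no blur. Cand\`es et al.~\cite{CLS} proved that Wirtinger flow with a resampled initializer succeeds with $O(\log^4N)$ masks. For PhaseLift, Gross et al.~\cite{GKK} obtained $O(\log^2N)$ masks and a logarithmic lower bound, and Huang and Li~\cite{HL} reached $O(\log N)$. Huang and Wang~\cite{HW} analyzed a resampled Gauss--Newton method. Sun et al.~\cite{SQW} established a benign landscape for Gaussian phase retrieval. McRae~\cite{McRae} developed a landscape framework for semidefinite measurements, which Cai et al.~\cite{CJWX} applied to an overparameterized loss for coded diffraction. None of these results allows an unknown blur.

In this work we analyze the structured operator directly. The main observation is that, in the Fourier domain, each measurement is a quadratic form in $x$ \emph{times} a linear form in $h$. The squared measurements therefore reveal the direction of $h$ before anything is known about $x$. The surrogate has no such factorization.

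Our contributions are the following.
\begin{itemize}
\item We compute the population risk and show that the TRIP hypothesis of~\cite{LQZL} fails for the structured operator (Theorem~\ref{thm:trip}).
\item We prove that every second-order critical point of the unmodified BDPR loss is the ground truth (Theorem~\ref{thm:global}). Up to logarithms, this needs only the sample size used in~\cite{LQZL} for the surrogate.
\item We prove linear convergence of RGD from a new initializer (Theorem~\ref{thm:rgd}). For spread fields the sample size is $O(N\log N)$, in place of $O(K(N+K))$. Lower bounds show that our sampling condition is sharp for dimension-free conditioning in this case, and sharp up to one logarithm in general (Theorem~\ref{thm:lower}).
\item We obtain the noise floor of~\cite{LQZL} at the reduced sample size (Theorem~\ref{thm:noise}).
\end{itemize}

{\bf Notation:} Throughout, $N\ge2$, $1\le K\le N$ and $m=IN$. Vectors in $\CC^N$ are indexed modulo $N$, and $F(k,n)=e^{-2\pi\mathrm jkn/N}$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\odot$ for the entrywise product and $\circledast$ for circular convolution. Inner products are linear in the first argument. A tensor $\cT\in\CC^{N\times N\times K}$ has slices $T_1,\dots,T_K$, and $X\circ h$ has slices $h(k)X$. The letters $C,c$ denote positive universal constants, and $C_0$ is a sufficiently large one. \emph{With high probability} means with probability at least $1-CN^{-10}$.

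\section{Preliminaries}

We use Gaussian concentration, Chevet's inequality and the Davis--Kahan theorem in their textbook forms~\cite{Ver}. If $U$ is a scalar or vector polynomial of degree at most $d$ in Gaussian variables, hypercontractivity~\cite{Jan} gives $\|U\|_{L^q}\le C_dq^{d/2}\|U\|_{L^2}$ for $q\ge2$. Hence two such polynomials satisfy
\begin{equation}\label{eq:hyper}
\EE\|U\|^2\|V\|^2\le C_d\,\EE\|U\|^2\,\EE\|V\|^2 .
\end{equation}
For $q\ge\log n$, the $L^q$ norm of a maximum of $n$ variables is at most $e$ times the largest of their $L^q$ norms.

Let $\psi(t)=\operatorname{sign}(t)\log(1+|t|+t^2/2)$, applied to Hermitian matrices through their eigenvalues. The \emph{robust mean} of $Y_1,\dots,Y_n$ with parameter $\theta>0$ is $(n\theta)^{-1}\sum_i\psi(\theta Y_i)$.

\begin{Lemma}\label{lem:matrix}
Let $Y,Y_1,\dots,Y_n$ be i.i.d.\ Hermitian matrices of size at most $3N$, with $\|\EE Y^2\|\le v$.
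\begin{enumerate}
\item[(a)] With probability at least $1-N^{-12}$, the robust mean is within $\theta v/2+16\log N/(n\theta)$ of $\EE Y$ in operator norm.
\item[(b)] Suppose $n=I$ and $(\EE\|Y\|^q)^{1/q}\le R$ for $q=14\log m$. With probability at least $1-m^{-14}$, the sample mean is within $C(\sqrt{v\log m/I}+R\log m/I)$ of $\EE Y$.
\end{enumerate}
\end{Lemma}
Part (a) is due to Minsker~\cite[Theorem 3.1]{Min}. Part (b) is the moment inequality of~\cite[Theorem A.1]{CGT}, combined with symmetrization and Markov's inequality.

The next statement is~\cite[Theorem 3.1]{KMR}, with the $\gamma_2$ functional bounded by Dudley's integral.
\begin{Lemma}\label{lem:kmr}
Let $\mathcal V$ be a set of matrices of Frobenius norm at most one, with covering numbers $\mathcal N(t)$ in operator norm. Let $u\ge1$, and suppose that $\int_0^\infty\sqrt{\log\mathcal N(t)}\,dt$ and $\sqrt u\sup_{V\in\mathcal V}\|V\|$ are at most $\eta\le1$. Then a standard Gaussian vector $\zeta$ satisfies $\sup_{V\in\mathcal V}|\|V\zeta\|^2-\|V\|_F^2|\le C\eta$ with probability at least $1-2e^{-u}$.
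\end{Lemma}

\section{Problem Formulation}

Fix a unit vector $\xs\in\CC^N$ and a nonzero $\hs\in\RR^K$. At detector position $i=1,\dots,I$ we observe
\begin{equation}\label{eq:model}
y_i=|F(\xs\odot g_i)|^2\circledast(P_iB\hs)+e_i .
\end{equation}
As in~\cite[Section 6.2]{LQZL}, the masks $g_i$ have i.i.d.\ $\mathcal{CN}(0,1)$ entries and the matrices $P_i\in\RR^{N\times N}$ have i.i.d.\ centered Gaussian entries. The noise is $e_i\sim\mathcal N(0,\gamma^2\Id)$, and all these variables are independent. The matrix $B\in\RR^{N\times K}$ is any fixed matrix of rank $K$. After a known invertible change of the variable $h$, we may assume that $B^\top B=\Id$ and that the entries of $P_i$ have variance $1/N$. We work in these coordinates, and take $\gamma=0$ unless stated otherwise.

Let $b_{i\ell}^\top$ be row $\ell$ of $FP_iB$. Then $b_{i,-\ell}=\bar b_{i\ell}$, and these vectors are otherwise independent. They are standard real Gaussian if $2\ell\equiv0$ and standard complex Gaussian if not. Define
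\[
a_{i\ell}(X)=\sum_ng_i(n)X(n,n+\ell)\overline{g_i(n+\ell)},\qquad
\cL_{i\ell}(\cT)=\sum_kb_{i\ell}(k)\,a_{i\ell}(T_k).
\]
Put $\Xs=\xs(\xs)^H$ and $\cT^\star=\Xs\circ\hs$. With $z_i=Fy_i/N$ and $\xi_i=Fe_i/N$, the convolution theorem turns~\eqref{eq:model} into
\begin{equation}\label{eq:fourier}
z_{i\ell}=a_{i\ell}(\Xs)\,b_{i\ell}^\top\hs+\xi_{i\ell}=\cL_{i\ell}(\cT^\star)+\xi_{i\ell}.
\end{equation}

The lag $\ell=0$ carries at least half of the expected energy of the noiseless data, so it is useful to allow it a weight. For $\omega\in(0,1]$, set $\omega_0=\omega$ and $\omega_\ell=1$ for $\ell\ne0$. Write $\cL^\omega=(\sqrt{\omega_\ell/I}\,\cL_{i\ell})_{i,\ell}$ and consider
\begin{equation}\label{eq:loss}
\min_{\|x\|=1,\ h\in\RR^K}\ f_\omega(x,h)=\frac1{2I}\sum_{i,\ell}\omega_\ell\,|\cL_{i\ell}(xx^H\circ h)-z_{i\ell}|^2 .
\end{equation}
We omit $\omega$ when it equals one. By Parseval's identity, $\|\cL(\cT)\|^2=\|\mathcal A(\cT)\|^2/m$ for the structured operator $\mathcal A$ of~\cite{LTW,LQZL}. Thus $f$ is the least-squares loss of~\cite{LQZL}. Derivatives in $x$ are taken in $\RR^{2N}$.

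\section{Population Risk}

Wick's formula gives
\begin{equation}\label{eq:wick}
\EE\,a_{i\ell}(X)\overline{a_{i\ell'}(Y)}=1_{\ell=\ell'}\Big(\sum_nX(n,n+\ell)\overline{Y(n,n+\ell)}+1_{\ell=0}\tr X\,\overline{\tr Y}\Big).
\end{equation}
Consequently,
\begin{equation}\label{eq:pop}
\EE\|\cL(\cT)\|^2=\|\cT\|_F^2+\sum_k|\tr T_k|^2 .
\end{equation}
The trace term is absent from the surrogate, and it changes the geometry. With $t=|x^H\xs|^2$,
\[
\EE f(x,h)=\|h\|^2+\|\hs\|^2-(1+t)\ip h\hs .
\]
The critical points are given by $h=(1+t)\hs/2$ and $t\in\{0,1\}$. Those with $t=1$ are global minima. Those with $t=0$ have negative curvature in the direction $\xs$, whereas the saddles of the surrogate in~\cite{LQZL} are degenerate.

Recall that the TRIP of rank $r$ with constant $\delta$ requires $|\|\cL(\cT)\|^2-\|\cT\|_F^2|\le\delta\|\cT\|_F^2$ for all $\cT$ of CP rank at most $r$.

\begin{Theorem}[Failure of the TRIP]\label{thm:trip}
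With probability at least $1-C/I$, no scalar multiple of $\cL$ has the rank-two TRIP with $\delta<9/20$. With probability at least $1-C/N$, there are unit vectors $x,h$ such that $\|\cL(xx^H\circ h)\|^2\ge N/(8I)$.
\end{Theorem}
The proof is in Appendix~\ref{app:lower}. The convergence theorem of~\cite{LQZL} therefore does not apply to~\eqref{eq:model}, however large $I$ is.

\section{Structured Tensor Sensing}

\subsection{Global Geometry}

\begin{Theorem}[No spurious local minima]\label{thm:global}
Suppose $I\ge C_0(K+\log^4N)\log^2N$. With high probability, every critical point of $f$ with positive semidefinite Riemannian Hessian equals $(a\xs,\hs)$ for some $|a|=1$.
\end{Theorem}
Thus every other critical point has a direction of strictly negative curvature. No regularization or overparameterization is needed. The proof, in Appendix~\ref{app:global}, replaces the TRIP by a comparison of $\|\cL(\cT)\|^2$ with its conditional mean given the masks.

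\subsection{Local Geometry}

Far fewer positions suffice near the ground truth. Fix $\kappa\in[\|\xs\|_4^4,1]$, so that $\kappa\ge1/N$. Our sampling condition is
\begin{equation}\label{eq:sample}
I\ge C_0\,\chi\log N,\qquad \chi=1+K\kappa .
\end{equation}
A normalized complex Gaussian vector has $\|\xs\|_4^4\le3/N$ with probability tending to one, and then we may take $\chi\le4$. An algorithm need not know $\|\xs\|_4$, since it can use the largest $\kappa\le1$ allowed by~\eqref{eq:sample}.

The tangent space at $\cT^\star$ is
\[
\TT=\{(u(\xs)^H+\xs u^H)\circ\hs+\Xs\circ v:\ u\in\CC^N,\ v\in\RR^K\}.
\]
The form $\|\cL^\omega(\cdot)\|^2$ on $\TT$ is the Hessian of $f_\omega$ at the ground truth.

\begin{Theorem}[Conditioning at the ground truth]\label{thm:local}
Assume~\eqref{eq:sample} and fix $\omega\in[\kappa,1]$. With high probability, all $\cT\in\TT$ satisfy
\[
\tfrac1{32}\|\cT\|_F^2\le\|\cL^\omega(\cT)\|^2\le\Lambda\|\cT\|_F^2,\qquad
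\Lambda=C\Big(1+\frac{(1+K\omega)\log^4m}{I}\Big).
\]
\end{Theorem}

\begin{Theorem}[Lower bounds]\label{thm:lower}\leavevmode
\begin{enumerate}
\item[(a)] For every $\xs,\hs$ and $I$, with probability at least $0.9-e^{-\sqrt N}$, some nonzero $\cT\in\TT$ has $\|\cL(\cT)\|^2\le40N^{-1/(2I)}\|\cT\|_F^2$.
\item[(b)] For each integer $1\le S\le N$ there is a unit vector $\xs$ with $\|\xs\|_4^4=1/S$ for which the data do not determine $\hs$ when $I\le K\|\xs\|_4^4/2$, even if $\xs$ is known.
\end{enumerate}
\end{Theorem}
The proofs are in Appendices~\ref{app:local} and~\ref{app:lower}. By (a), a constant lower bound on the curvature requires $I\gtrsim\log N$ for every field. By (b), the term $K\kappa$ cannot be dropped.

\subsection{Linear Convergence of RGD}

Given a scale $s\in[\|\hs\|,2\|\hs\|]$, we run
\begin{equation}\label{eq:rgd}
x_{t+1}=\operatorname{Retr}\Big(x_t-\frac\mu{2s^2}\operatorname{grad}_xf_\omega(x_t,h_t)\Big),\qquad
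h_{t+1}=h_t-\mu\nabla_hf_\omega(x_t,h_t),
\end{equation}
where $\operatorname{Retr}(x)=x/\|x\|$. The error is measured by
\[
\dist^2(x,h)=\min_{|a|=1}2s^2\|x-a\xs\|^2+\|h-\hs\|^2 .
\]
For $\omega=1$ and $s=\|\hs\|$, these are the complex versions of the iteration and distance in~\cite{LQZL}. We estimate $s$ from the data.

\subsubsection{Spectral initialization and refinement}

For $v\in\CC^N$, let $H_i(v)$ be the matrix with entries $\overline{g_i(n)}\,v_{n'-n}\,g_i(n')$. It is Hermitian when $v_{-\ell}=\bar v_\ell$. Put
\[
\sigma_\ell^2(x)=\EE|a_{i\ell}(xx^H)|^2=\sum_n|x(n)|^2|x(n+\ell)|^2+1_{\ell=0}\|x\|^4 .
\]
Form five disjoint groups of $n=\lfloor I/5\rfloor$ positions. Robust means use $\theta=\sqrt{\log N/(n\chi)}$. The universal constants $\rho,C_1,C_2$ are fixed in Appendix~\ref{app:init}.

\begin{enumerate}
\item \emph{Scale.} Split the first group into $\lceil40\log N\rceil$ equal parts, discarding any remainder. Let $s^2$ be the median of the averages of $\|z_i\|^2$ over the parts. In Steps 2--4, the data are divided by $s$.
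\item \emph{Source.} Let $\hat u\in\RR^K$ be a leading unit eigenvector of the robust mean, over the second group, of the real symmetric matrices
\[
Y_i=\sum_\ell\omega_\ell|z_{i\ell}|^2(\bar b_{i\ell}b_{i\ell}^\top-\Id),\qquad\text{with }\omega=\kappa .
\]
\item \emph{Field.} Form the robust mean, over the third group, of $Z_i=H_i\big((\overline{b_{i\ell}^\top\hat u}\,z_{i\ell})_\ell\big)$. Let $\lambda$ be its eigenvalue of largest modulus, with unit eigenvector $\hat x$. Set $\hat h=\lambda\hat u/2$.
\item \emph{Refinement.} Start at $(x,h)=(\hat x,\hat h)$. For $t=0,\dots,2n-1$, take a fresh position $i$ from the last two groups. With $r_\ell=\cL_{i\ell}(xx^H\circ h)-z_{i\ell}$ and $w_\ell=\kappa/\max\{\kappa,\sigma_\ell^2(x)\}$, compute
\[
G_x=H_i\big((\overline{b_{i\ell}^\top h}\,r_\ell)_\ell\big)x,\qquad
G_h=\sum_\ell w_\ell\,\overline{a_{i\ell}(xx^H)}\,r_\ell\,\bar b_{i\ell}.
\]
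With $\eta_t=C_1/(C_2\chi+(t-n)_+)$, replace $(x,h)$ by the Euclidean projection of $(x,h)-\eta_t(G_x,G_h)$ onto
\[
\mathcal C=\{x:\hat x^Hx=1,\ \|x-\hat x\|\le\rho\}\times\{h:\|h-\hat h\|\le\rho\}.
\]
After the last step, return $x_0=x/\|x\|$ and $h_0=s\|x\|^2h$.
\end{enumerate}
All steps take polynomial time. Step 2 applies the spectral method of phase retrieval~\cite{NJS} to $h$, treating $a_{i\ell}(\Xs)$ as an unknown gain. Step 4 is projected stochastic approximation~\cite{NJLS}; the use of fresh masks to enter a small basin comes from~\cite{CLS}. The weights $w_\ell$ control the variance even when an iterate is less spread than $\xs$.

\begin{Theorem}[Initializer accuracy]\label{thm:init}
Assume~\eqref{eq:sample} and $0\le\gamma\le\|\hs\|$. There is an event $\Omega$ of high probability on which $\|\hs\|\le s\le2\|\hs\|$, and
\[
\EE\big[1_\Omega\dist^2(x_0,h_0)\big]\le\frac{N^{-20}\|\hs\|^2+C\gamma^2}{I}.
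\]
\end{Theorem}
The proof is in Appendix~\ref{app:init}.

\subsubsection{Local linear convergence}

\begin{Theorem}[Linear convergence of RGD]\label{thm:rgd}
Assume~\eqref{eq:sample} and $\gamma=0$, and fix $\omega\in[\kappa,1]$. With high probability, for every $0<\mu\le1/\Lambda$, the iterates~\eqref{eq:rgd} started at $(x_0,h_0)$ satisfy
\[
\dist^2(x_{t+1},h_{t+1})\le(1-c\mu)\dist^2(x_t,h_t),\qquad t\ge0 .
\]
\end{Theorem}
The proof is in Appendix~\ref{app:rgd}. The choice $\omega=1$ covers the original loss. The choice $\omega=\kappa$ gives $\Lambda=O(\log^3N)$, and it gives a constant step size and a dimension-free rate once $I\ge\chi\log^4N$.

For spread fields, $m=O(N\log N)$ measurements thus suffice for every $K\le N$. At $K=N$, the surrogate bounds are $N^2$ in~\cite{LQZL} and $N^{3/2}$ in~\cite{LZ}. The basin that we certify has relative radius $c/(N\log^2N)$, smaller than the constant radius available under the TRIP. Step 4 reaches it without increasing the order of $I$.

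\subsection{Extension to Noisy Case}

\begin{Theorem}[Recovery under noise]\label{thm:noise}
Assume~\eqref{eq:sample} and $0<\gamma\le\|\hs\|$. Fix $\omega\in[\kappa,1]$, $0<\mu\le1/\Lambda$ and $\eps\in[N^{-2},1)$. For a universal $c_0>0$, the following holds with probability at least $1-\eps-CN^{-10}$.
\begin{enumerate}
\item[(a)] If $\gamma\ge c_0N^{-3}\|\hs\|$, then $\dist^2(x_0,h_0)\le C\gamma^2(N+K)/(\eps m)$.
\item[(b)] Otherwise, for all $t\ge0$,
\[
\dist(x_t,h_t)\le(1-c\mu)^t\dist(x_0,h_0)+C\gamma\sqrt{(N+K)/(\eps m)} .
\]
\end{enumerate}
\end{Theorem}
For fixed $\eps$, this is the noise floor of~\cite[Theorem 5.5]{LQZL}. In case (a) the initializer already attains it, and in case (b) RGD does. The proof is in Appendix~\ref{app:rgd}.

\section{Conclusion}

The structured BDPR operator fails the TRIP hypothesis used for its surrogate. It nevertheless has a benign global landscape, and it admits efficient recovery of spread fields from nearly linearly many measurements. Our results concern a fixed ground truth and Gaussian $g_i$ and $P_i$; they do not cover deterministic chirps and dilations. We also leave open whether the global landscape is benign under~\eqref{eq:sample}, and whether $I\gtrsim\log N+K\|\xs\|_4^4$ suffices for recovery.

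\appendix

\section{Moment Estimates for One Position}

We drop the index $i$ and write $D=\diag(g)$. The vector $a(X)=(a_\ell(X))_\ell$ is $F/N$ applied to the diagonal of $FDXD^HF^H$. Hence
\begin{equation}\label{eq:parseval}
\ip{a(X)}{a(Y)}=\frac1N\sum_k(FDXD^HF^H)(k,k)\,\overline{(FDYD^HF^H)(k,k)} .
\end{equation}
Moreover $\ip X{H(v)}=\ip{a(X)}v$, so~\eqref{eq:wick} gives
\begin{equation}\label{eq:meanH}
\EE H(a(X))=X+(\tr X)\Id .
\end{equation}
We have $\sum_\ell\sigma_\ell^2(x)=2\|x\|^4$. By Cauchy--Schwarz, each cyclic diagonal of $\Xs$ has squared norm at most $\kappa$. In particular $\sigma_\ell^2(\xs)\le\kappa$ for $\ell\ne0$.

\begin{Lemma}\label{lem:mom}
Let each $v_\ell$ be a polynomial of bounded degree in $g,b_\ell,\xi_\ell$ and their conjugates, and let $x$ be fixed. Then
\begin{align}
\EE\|H(v)x\|^2&\le C\|x\|^2\,\EE\|v\|^2,\label{eq:m1}\\
\EE\Big\|\sum_\ell v_\ell\bar b_\ell\Big\|^2&\le\Big(\sum_\ell\|v_\ell\|_{L^2}\Big)^2+CK\sum_\ell\|v_\ell\|_{L^2}^2 .\label{eq:m2}
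\end{align}
If $\|x\|\le2$ and the numbers $w_\ell\in[0,1]$ satisfy $w_\ell^2\sigma_\ell^2(x)\le2\kappa$, then
\begin{equation}\label{eq:m3}
\EE\Big\|\sum_\ell w_\ell\overline{a_\ell(xx^H)}\,v_\ell\bar b_\ell\Big\|^2\le C(1+K\kappa)\,\EE\|v\|^2 .
\end{equation}
\end{Lemma}
\begin{proof}
Write $H(v)=D^HC_vD$, where $C_v$ is circulant. Its eigenvalues $\lambda_k$ are linear in $v$ and satisfy $\sum_k|\lambda_k|^2=N\|v\|^2$. Two applications of~\eqref{eq:hyper} give
\[
\EE\|H(v)x\|^2\le C\,\EE\|C_vDx\|^2=\frac CN\sum_k\EE|\lambda_k|^2|(FDx)(k)|^2\le C\|x\|^2\,\EE\|v\|^2 .
\]

For~\eqref{eq:m2}, condition on $g$. The coordinates of $b_\ell$ are orthonormal in $L^2$, so Bessel's inequality gives $\|\EE[v_\ell\bar b_\ell\mid g]\|^2\le\EE[|v_\ell|^2\mid g]$. By Minkowski's inequality, the conditional mean contributes at most the first term. Summands from different pairs $\{\ell,-\ell\}$ are conditionally independent. The conditional variance therefore contributes at most $2\sum_\ell\EE|v_\ell|^2\|b_\ell\|^2$, which~\eqref{eq:hyper} bounds by the second term.

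Finally, $\|w_\ell\bar a_\ell v_\ell\|_{L^2}\le Cw_\ell\sigma_\ell(x)\|v_\ell\|_{L^2}$. So~\eqref{eq:m3} follows from~\eqref{eq:m2} and Cauchy--Schwarz.
\end{proof}

\section{Proofs of Theorems~\ref{thm:trip} and~\ref{thm:lower}}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:trip}]
Fix a unit vector $h$. The tensors $2^{-1/2}\diag(1,\pm1,0,\dots,0)\circ h$ have unit norm and CP rank two. By~\eqref{eq:pop} their energies have means $3$ and $1$, and by~\eqref{eq:hyper} the variances are $O(1/I)$. The TRIP in question would force the ratio of the energies below $29/11<3$. Chebyshev's inequality proves the first claim.

With probability at least $1-C/N$, we have $\|g_1\|^2\ge N/2$ and $\|g_1\|_4^4\le3N$. Take $x=\bar g_1/\|g_1\|$ and $a_\ell=a_{1\ell}(xx^H)$. The term $k=0$ in~\eqref{eq:parseval} gives $\|a\|^2\ge\|g_1\|^4/N\ge N/4$, while $|a_\ell|\le\|g_1\odot x\|^2\le6$. Given $g_1$, the sum $\sum_\ell|a_\ell|^2|b_{1\ell}^\top h|^2$ has mean $\|a\|^2$ and variance at most $C\|a\|^2$. It is therefore at least $N/8$ with probability at least $1-C/N$.
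\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) Let $\eta=2N^{-1/(2I)}$. If $\eta>1$, take $\cT=\cT^\star$ and use~\eqref{eq:pop} and Markov's inequality. Otherwise, each coordinate $n$ satisfies $\max_i|g_i(n)|^2\le\eta$ with probability $(1-e^{-\eta})^I\ge N^{-1/2}$, independently of the others. So such a coordinate exists with probability at least $1-e^{-\sqrt N}$.

On that event, let $u$ be a unit vector supported on this coordinate with $u^H\xs$ real. Put $U=u(\xs)^H+\xs u^H$ and $\cT=U\circ\hs$. Then $\|U\|_F^2\ge2$ and $\sum_\ell|a_{i\ell}(U)|^2\le4\eta\|g_i\odot\xs\|^2$. Averaging first over the $b_{i\ell}$ shows that $\|\cL(\cT)\|^2/\|\cT\|_F^2$, restricted to the event, has mean at most $2\eta$. It exceeds $20\eta$ with probability at most $0.1$.

(b) Let $\xs$ equal $S^{-1/2}$ on $\{0,\dots,S-1\}$ and vanish elsewhere. Then $a_{i\ell}(\Xs)$ vanishes outside a symmetric set of at most $2S-1$ lags. By conjugate symmetry, $h\mapsto\cL(\Xs\circ h)$ has real rank at most $I(2S-1)<K$.
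\end{proof}

\section{Proof of Theorem~\ref{thm:global}}\label{app:global}

Assume $\|\hs\|=1$, and fix a small universal $\eps>0$. The constant $C_0$ may depend on $\eps$; the constants $C$ do not. Since $K\le N$, the hypothesis implies $I\ge C'(K+\log^4m)\log^2m$, with $C'$ as large as we wish. Define
\[
\ip XY_a=\frac1I\sum_{i,\ell}a_{i\ell}(X)\overline{a_{i\ell}(Y)},\quad
\ip\cT{\cT'}_a=\sum_k\ip{T_k}{T_k'}_a,\quad
\ip\cT{\cT'}_\cL=\ip{\cL\cT}{\cL\cT'} .
\]
These forms are real on Hermitian matrices and on tensors with Hermitian slices. We need three uniform estimates.

\begin{Lemma}\label{lem:E1}
On an event of high probability that depends only on the masks, every Hermitian $M$ of rank at most two satisfies $\|M\|_a^2\ge(1-\eps)(\|M\|_F^2+(\tr M)^2)$.
\end{Lemma}
\begin{proof}
Fix a $1$-Lipschitz function $\phi:\CC^2\to\RR$, and let $\zeta$ be an independent standard complex Gaussian row vector. For $V\in\CC^{N\times2}$ with $\|V\|\le1$, put
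\[
\Phi(V)=\frac1m\sum_{i,k}\EE_\zeta\,\phi\big((FD_iV)(k,:)+\zeta(\Id-V^HV)^{1/2}\big).
\]
Suppose that $V,V'$ have disjoint row supports, that $\|V+V'\|\le1$, and that the rows of $V'$ have norm at most $\nu$. Condition on the mask entries outside the support of $V'$. Each row of $FD_iV'$ is complex Gaussian with covariance $V'^HV'$, so $\Phi(V+V')$ has conditional mean $\Phi(V)$. By Cauchy--Schwarz and Parseval, it is $\nu/\sqrt I$-Lipschitz in the remaining mask entries. Therefore
\begin{equation}\label{eq:incr}
\mathbb P\big(|\Phi(V+V')-\Phi(V)|>t\nu/\sqrt I\big)\le2e^{-t^2}.
\end{equation}

Let $0<\eta<1/4$. Let $\mathcal G$ be the set of matrices of norm at most one with entries in $\eta N^{-1/2}(\mathbb Z+\mathrm j\mathbb Z)$. For $V\in\mathcal G$, rank the rows by decreasing norm. Let $V_p$ retain the rows of ranks $2^{p-1},\dots,2^p-1$, and let $\nu_p$ be their largest norm. Since $2^{p-2}\nu_p^2\le\|V_{p-1}\|_F^2$ for $p\ge2$, we have $\sum_p2^p\nu_p^2\le C$.

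The pair $(V_1+\dots+V_{p-1},V_p)$ takes at most $(N/\eta)^{C2^p}$ values, and there are $O(\log N)$ indices $p$. By~\eqref{eq:incr} and a union bound, with high probability all $V\in\mathcal G$ satisfy
\[
|\Phi(V)-\EE\phi(\zeta)|\le C\sum_p\nu_p\sqrt{\frac{2^p\log(N/\eta)}I}\le C\sqrt{\frac{\log N\,\log(N/\eta)}I}.
\]

If $V^HV=\Id$, round $(1-\eta)V$ to the grid. The result $\tilde V$ lies in $\mathcal G$, with $\|V-\tilde V\|_F\le3\eta$ and $\|\Id-\tilde V^H\tilde V\|\le4\eta$. With high probability $\max_nI^{-1}\sum_i|g_i(n)|^2\le2$, and then $|\Phi(V)-\Phi(\tilde V)|\le C\sqrt\eta$. Choose $\eta$ small and then $C_0$ large. The average of $\phi$ over the rows of the matrices $FD_iV$ is then within any prescribed constant of $\EE\phi(\zeta)$, uniformly over $V^HV=\Id$.

Take a compactly supported Lipschitz cutoff $0\le\vartheta\le1$ with $\EE(1-\vartheta(\zeta))\|\zeta\|^4\le\eps/2$. Apply the last conclusion to multiples of the three functions $\vartheta(w)|w_p|^2|w_q|^2$, $1\le p\le q\le2$. By homogeneity, let $M=V\diag(\lambda)V^H$ with $\|\lambda\|=1$. By~\eqref{eq:parseval}, $\|M\|_a^2$ is the average of $(\lambda_1|w_1|^2+\lambda_2|w_2|^2)^2$ over those rows $w$. Inserting the cutoff gives
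\[
\|M\|_a^2\ge\EE(\lambda_1|\zeta_1|^2+\lambda_2|\zeta_2|^2)^2-\eps=1+(\lambda_1+\lambda_2)^2-\eps .\qedhere
\]
\end{proof}

\begin{Lemma}\label{lem:E2}
With high probability, the following holds for all subspaces $\mathcal U\subset\CC^N$ and $\mathcal H\subset\RR^K$ of dimension at most two. If $\cT,\cT'$ are sums of tensors $M\circ v$, with $M$ Hermitian with range in $\mathcal U$ and $v\in\mathcal H$, then
\[
|\ip\cT{\cT'}_\cL-\ip\cT{\cT'}_a|\le\eps\|\cT\|_a\|\cT'\|_a .
\]
\end{Lemma}
\begin{proof}
Condition on masks that satisfy Lemma~\ref{lem:E1} and $\max_i\|g_i\|_\infty^2\le G:=C\log m$. By polarization, it suffices to treat $\cT=\cT'$ with $\|\cT\|_a=1$. Expand $\cT$ in an orthonormal basis of $\mathcal H$ and apply Lemma~\ref{lem:E1}. This shows that $\cT$ is a sum of at most four terms $ww^H\circ v$, with $\|w\|=1$ and $\|v\|\le2$.

Write $\cL(\cT)=V_\cT\zeta$, where the standard Gaussian vector $\zeta$ lists the entries of the matrices $\sqrt NP_iB$. The matrix $V_\cT$ is linear in $\cT$ and has orthogonal rows. Hence
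\[
\|V_\cT\|_F=\|\cT\|_a,\qquad \|V_{M\circ v}\|=I^{-1/2}\|v\|\max_{i,\ell}|a_{i\ell}(M)| .
\]

We next cover the matrices $ww^H$. Entropy bounds of this kind appear in~\cite{Liu}; we derive one by matrix multiplicative weights~\cite{AK}. On Hermitian matrices, the $4m$ real and imaginary parts of $\pm a_{i\ell}/G$ have the form $M\mapsto\tr(OM)$, with $O$ Hermitian and $\|O\|\le1$. Fix a unit vector $w$ and $\eta\in(0,1]$. Start from $S=0$, and write $Q_S=e^S/\tr e^S$. As long as some $O$ satisfies $\tr O(ww^H-Q_S)>\eta$, add $\eta O/2$ to $S$.

The potential $\log\tr e^S-w^HSw$ is nonnegative and starts at $\log N$. By the Golden--Thompson inequality and $e^{tO}\preceq(1+t^2)\Id+tO$ for $|t|\le1$, each step lowers it by at least $\eta^2/4$. So the process stops within $4\eta^{-2}\log N$ steps. The final matrix $Q_S$ takes at most $(4m+1)^{4\eta^{-2}\log N}$ values, and it satisfies $\max_{i,\ell}|a_{i\ell}(ww^H-Q_S)|\le2G\eta$.

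Combine this with volumetric nets for $w$ and $v$. The covering numbers of $\{V_\cT\}$ obey
\[
\log\mathcal N(CG\eta/\sqrt I)\le CK\log(3/\eta)+C\min\{N\log(3/\eta),\ \eta^{-2}\log^2m\}.
\]
Also $\|V_\cT\|\le8G/\sqrt I$. Splitting the entropy integral at $\eta=1/N$ bounds it by $CG(\sqrt K+\log^2m)/\sqrt I$. Lemma~\ref{lem:kmr} with $u=10\log m$ completes the proof.
\end{proof}

\begin{Lemma}\label{lem:E3}
Let $\mathsf q(x)=\|x\|^2+|x^H\xs|^2$. With high probability, for all $x\in\CC^N$ and $v\in\RR^K$,
\[
|\ip\Xs{xx^H}_a-\mathsf q(x)|\le\eps\|x\|^2,\qquad
|\ip{\cT^\star}{xx^H\circ v}_\cL-\mathsf q(x)\ip\hs v|\le\eps\|x\|^2\|v\| .
\]
\end{Lemma}
\begin{proof}
Consider the $K+1$ matrices $H(p)$ given by $p=a(\Xs)$ and by $p_\ell=\overline{b_\ell(k)}z_\ell$, $1\le k\le K$. By~\eqref{eq:meanH}, their means are $\Id+\Xs$ and $\hs(k)(\Id+\Xs)$. It suffices to show that each sample mean has error at most $\eps/\sqrt K$.

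By~\eqref{eq:m1}, $\|\EE H(p)^2\|\le C$. By~\eqref{eq:wick}, the $p_\ell$ are orthogonal in $L^2$. So each entry of $Fp$ is a polynomial of degree at most four with bounded $L^2$ norm. Since $\|H(p)\|\le\|g\|_\infty^2\|Fp\|_\infty$, Lemma~\ref{lem:matrix}(b) applies with $R=C\log^3m$. The error is at most $C(\sqrt{\log m/I}+\log^4m/I)$. This is small enough, because $2\sqrt K\log^4m\le(K+\log^4m)\log^2m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
Work on the events of the three lemmas. Let $(x,h)$ be a second-order critical point, and write $X=xx^H$.

\emph{The direction of $h$.} Put $\varphi=\|X\|_a^2$. Stationarity in $h$ says that $\ip{X\circ h}{X\circ v}_\cL=\ip{\cT^\star}{X\circ v}_\cL$ for all $v$. Lemmas~\ref{lem:E2} and~\ref{lem:E3} give
\[
\|\varphi h-\mathsf q(x)\hs\|\le\eps\varphi\|h\|+\eps .
\]
Since $1\le\mathsf q(x)\le2$, we get $\varphi\|h\|\le3$, and the right side is at most $4\eps$. So $h$ is a positive multiple of $\hs+\delta$, where $\delta\perp\hs$ and $\|\delta\|\le5\eps$.

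The formula for $f$ satisfies $f(x,h)=f(x/\|x\|,\|x\|^2h)$ for all $x\ne0$. Every rescaling of our point that preserves $X\circ h$ is therefore a second-order critical point of the unconstrained loss. Rescale and rotate $x$ so that $h=\hs+\delta$ and $p:=(\xs)^Hx\ge0$. From now on $x$ need not have unit norm.

\emph{The second-order condition.} Set
\[
\Delta=\xs-x,\qquad U_1=\Delta x^H+x\Delta^H,\qquad U_2=\mathrm j(\Delta x^H-x\Delta^H),
\]
so that $\Xs-X=U_1+\Delta\Delta^H$. Let $\cE=X\circ h-\cT^\star=(X-\Xs)\circ\hs+X\circ\delta$, and put
\[
R=\|X-\Xs\|_a,\qquad Q^2=\ip X{\Delta\Delta^H}_a,\qquad E^2=\|\cE\|_a^2=R^2+\|X\|_a^2\|\delta\|^2 .
\]
By~\eqref{eq:parseval}, $\|U_1\|_a^2+\|U_2\|_a^2=4Q^2$. As in the analysis of phase retrieval in~\cite{McRae}, we add the second-order conditions in the directions $\Delta$ and $\mathrm j\Delta$. With Lemma~\ref{lem:E2}, this gives
\[
-\ip\cE{\Delta\Delta^H\circ h}_\cL\le\tfrac14\big(\|U_1\circ h\|_\cL^2+\|U_2\circ h\|_\cL^2\big)\le(1+C\eps)Q^2 .
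\]
Stationarity gives $\ip\cE{U_1\circ h}_\cL=\ip\cE{X\circ\delta}_\cL=0$. Pair $\cE$ with the identity
\[
\cE=-U_1\circ h+X\circ\delta-\Delta\Delta^H\circ h-(X-\Xs)\circ\delta .
\]
Using Lemma~\ref{lem:E2}, we find $(1-\eps)E^2\le(1+C\eps)Q^2+C\eps ER$. Hence
\begin{equation}\label{eq:RQ}
R^2\le E^2\le(1+C\eps)Q^2 .
\end{equation}

\emph{The first-order condition.} Stationarity and Lemma~\ref{lem:E2} give $|\ip\cE{U_1\circ h}_a|\le C\eps EQ$. Moreover,
\[
\ip\cE{U_1\circ h}_a=\ip{X-\Xs}{U_1}_a+\|\delta\|^2\ip X{U_1}_a,\qquad \|\delta\|^2\|X\|_a\le5\eps E .
\]
Thus $|\ip{X-\Xs}{U_1}_a|\le C\eps Q^2$. Now use the identity
\[
Q^2=\ip\Xs{\Delta\Delta^H}_a-R^2-\ip{X-\Xs}{U_1}_a .
\]
Together with~\eqref{eq:RQ} and Lemma~\ref{lem:E3}, it yields $(2-C\eps)R^2\le\mathsf q(\Delta)$.

\emph{Conclusion.} Let $A=1-p^2\le1$ and $q=\|x\|^2-p^2\ge0$. Then $\mathsf q(\Delta)=2(1-p)^2+q\le2A^2+q$, and
\[
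\Psi:=\|X-\Xs\|_F^2+(\tr X-1)^2=2(A-q)^2+2q .
\]
Lemma~\ref{lem:E1} therefore gives $(2-C\eps)\Psi\le2A^2+q$. On the other hand, $q\ge Aq$ implies
\[
2\Psi-1.05(2A^2+q)\ge1.9A^2-5.05Aq+4q^2\ge0 .
\]
For small $\eps$, these two inequalities force $A=q=0$. Then $x=\xs$ and $Q=0$, and~\eqref{eq:RQ} gives $\delta=0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:local}}\label{app:local}

\begin{proof}
Assume $\|\hs\|=1$. Parameterize $\cT\in\TT$ by $(u,v)$ with $u^H\xs=0$, so that $\|\cT\|_F^2=2\|u\|^2+\|v\|^2$. Let $W_i\succeq0$ be the operator on $\TT$ representing the form $\sum_\ell\omega_\ell|\cL_{i\ell}(\cT)|^2$. By~\eqref{eq:pop}, $\|\EE W_i\|\le2$.

Drop $i$, and put $r_\ell=\cL_{i\ell}(\cT)$, $\beta_\ell=b_\ell^\top\hs$ and $a_\ell=a_\ell(\Xs)$. Then
\[
W(u,v)=\Big((\Id-\Xs)H\big((\omega_\ell\bar\beta_\ell r_\ell)_\ell\big)\xs,\ \sum_\ell\omega_\ell\bar a_\ell r_\ell\bar b_\ell\Big).
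\]
Since $\omega_\ell\sigma_\ell^2(\xs)\le2\omega$, Lemma~\ref{lem:mom} with $\omega$ in place of $\kappa$ gives $\|\EE W^2\|\le C(1+K\omega)$.

\emph{Lower bound.} By monotonicity in $\omega$, take $\omega=\kappa$. The diagonals of the slices of $\cT$ have total norm at most $2\kappa^{1/4}\|u\|+\kappa^{1/2}\|v\|$. The square of this is at most $3\sqrt\kappa\|\cT\|_F^2$. By~\eqref{eq:wick},
\[
\lambda_{\min}(\EE W)\ge\max\{\kappa,\,1-3\sqrt\kappa\}\ge1/16 .
\]
Apply Lemma~\ref{lem:matrix}(a) with $\theta=\sqrt{\log N/(I\chi)}$. The robust mean of the $W_i$ is within $C\sqrt{\chi\log N/I}\le1/32$ of $\EE W$. The sample mean dominates the robust mean, because $\psi(t)\le t$ for $t\ge0$.

\emph{Upper bound.} By~\eqref{eq:parseval},
\[
\|W\|\le C\|\beta\|_\infty^2\|FD\xs\|_\infty^2\|g\|_\infty^2+2\|\diag(\sqrt{\omega_\ell}a_\ell)FPB\|^2 .
\]
Let $q=14\log m$. The first term has $L^q$ norm at most $C\log^3m$. Given $g$, Chevet's inequality and Gaussian concentration bound the $L^{2q}$ norm of $\|\diag(\sqrt{\omega_\ell}a_\ell)FPB\|$ by
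\[
C\big(\|a\|+(\sqrt K+\sqrt q)\max_\ell\sqrt{\omega_\ell}|a_\ell|\big).
\]
By hypercontractivity, $\|a\|$ and the maximum have $L^{2q}$ norms at most $Cq$ and $Cq\sqrt\omega$. So Lemma~\ref{lem:matrix}(b) applies with $R=C(1+K\omega)\log^3m$, and it gives the stated $\Lambda$.
\end{proof}

\section{Proof of Theorem~\ref{thm:init}}\label{app:init}

\begin{proof}
Each step is analyzed conditionally on the earlier ones.

\emph{Step 1.} We have $\EE\|z_i\|^2=2\|\hs\|^2+\gamma^2$ and, by~\eqref{eq:hyper}, $\EE\|z_i\|^4\le C\|\hs\|^4$. For large $C_0$, each average lies between $\|\hs\|^2$ and $4\|\hs\|^2$ with probability at least $0.9$. By Hoeffding's inequality, the median does so with high probability. After dividing by $s$, we may assume $1/2\le\|\hs\|\le1$ and $\gamma\le1$.

\emph{Step 2.} Gaussian fourth moments give
\[
\EE Y_i=\Big(\sum_\ell(1+1_{2\ell\equiv0})\,\omega_\ell\sigma_\ell^2(\xs)\Big)\hs(\hs)^\top .
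\]
The coefficient is at least $\kappa+1-\|\xs\|_4^4\ge1$. The numbers $\omega_\ell\EE|z_{i\ell}|^2\le\omega_\ell(\sigma_\ell^2(\xs)+1/N)$ are at most $3\kappa$, and their sum is at most $3$. For a unit vector $u$, apply~\eqref{eq:m2} to $v_\ell=\omega_\ell|z_{i\ell}|^2b_{i\ell}^\top u$, and apply Minkowski's inequality to the remaining term of $Y_iu$. With~\eqref{eq:hyper}, this gives $\|\EE Y_i^2\|\le C\chi$.

Put $\eps_0=\sqrt{\chi\log N/n}$, which is small when $C_0$ is large, and put $\alpha=\ip{\hat u}\hs$. Lemma~\ref{lem:matrix}(a) and the Davis--Kahan theorem give $\|\hs-\alpha\hat u\|\le C\eps_0$ with high probability. In particular $|\alpha|\ge1/4$.

\emph{Step 3.} By~\eqref{eq:meanH} and~\eqref{eq:m1}, $\EE Z_i=\alpha(\Id+\Xs)$ and $\|\EE Z_i^2\|\le C$. The same argument gives $|\lambda-2\alpha|\le C\eps_0$ and $\min_{|a|=1}\|\hat x-a\xs\|\le C\eps_0$. Hence $\|\hat h-\hs\|\le C\eps_0$. Define
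\[
x^\sharp=\xs/(\hat x^H\xs),\qquad h^\sharp=|\hat x^H\xs|^2\hs,\qquad X^\sharp=x^\sharp(x^\sharp)^H .
\]
Then $X^\sharp\circ h^\sharp=\cT^\star$. Once $\rho$ is fixed, we take $C_0$ so large that the errors above are below $\rho$ and $(x^\sharp,h^\sharp)\in\mathcal C$. Let $\Omega$ be the event that Steps 1--3 succeed.

\emph{Step 4: the drift.} Fix $(x,h)\in\mathcal C$, and write $X=xx^H$, $\Delta=x-x^\sharp$ and $\delta=h-h^\sharp$. For small $\rho$, we have $1\le\|x\|\le2$ and $1/4\le\|h\|\le2$. The constants below do not depend on $\rho$. By~\eqref{eq:meanH},
\[
\EE G_x=(M+(\tr M)\Id)x,\qquad M=\|h\|^2(X-X^\sharp)+\ip h\delta X^\sharp .
\]
Since $X-X^\sharp=\Delta x^H+x^\sharp\Delta^H$, this equals $\|h\|^2\|x\|^2\Delta+t_1x^\sharp+t_2x$, with $|t_1|+|t_2|\le C(\|\Delta\|+\|\delta\|)$. Since $\Delta^H\hat x=0$, both $|\Delta^Hx|$ and $|\Delta^Hx^\sharp|$ are at most $\rho\|\Delta\|$. Hence
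\begin{equation}\label{eq:dx}
\re\Delta^H\EE G_x\ge\tfrac1{16}\|\Delta\|^2-C\rho(\|\Delta\|^2+\|\delta\|^2).
\end{equation}

The vector $G_h$ is real by conjugate symmetry. With $\Theta=\sum_\ell\min\{\sigma_\ell^2(x),\kappa\}$,
\[
\EE G_h=\Theta\delta+\sum_\ell w_\ell\,\EE\big[\overline{a_\ell(X)}\,a_\ell(X-X^\sharp)\big]h^\sharp .
\]
By Cauchy--Schwarz and~\eqref{eq:wick}, the sum has norm at most $C\|\Delta\|$. To bound $\Theta$, let $d_\ell(X)\le\sigma_\ell(x)$ be the norm of the $\ell$th cyclic diagonal of $X$. Since $d_\ell(\Xs)\le\sqrt\kappa$,
\[
|\min\{d_\ell(X),\sqrt\kappa\}-d_\ell(\Xs)|\le d_\ell(X-\Xs).
\]
So $\sqrt\Theta\ge1-\|X-\Xs\|_F\ge1-C\rho$, and $\Theta\ge1/2$ for small $\rho$. For a universal $C_3\ge1$, we obtain
\begin{equation}\label{eq:dh}
\delta^\top\EE G_h\ge\tfrac14\|\delta\|^2-C_3\|\Delta\|^2 .
\end{equation}
Let $V=32C_3\|\Delta\|^2+\|\delta\|^2$. By~\eqref{eq:dx} and~\eqref{eq:dh}, we can fix $\rho$ so that
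\[
32C_3\re\Delta^H\EE G_x+\delta^\top\EE G_h\ge V/64\qquad\text{on }\mathcal C .
\]

\emph{Step 4: the recursion.} By~\eqref{eq:pop}, the noiseless part of $r$ has mean squared norm at most $CV$. The noise has mean squared norm $\gamma^2$. Thus~\eqref{eq:m1} gives $\EE\|G_x\|^2\le C(V+\gamma^2)$. The noise coordinates are uncorrelated and independent of the design, so~\eqref{eq:m3} gives
\[
\EE\|G_h\|^2\le C\chi V+\frac{K\gamma^2}N\sum_\ell w_\ell^2\sigma_\ell^2(x)\le C(\chi V+\gamma^2).
\]
The projection acts separately on $x$ and $h$ and fixes $(x^\sharp,h^\sharp)$, so it does not increase $V$. Let $v_t$ be the mean of $V$ after $t$ steps. Then
\[
v_{t+1}\le(1-\eta_t/32+C\chi\eta_t^2)v_t+C\eta_t^2\gamma^2 .
\]
Take $C_1=128$ and $C_2$ large, and write $\tau_t=C_2\chi+(t-n)_+$. The recursion gives
\[
v_{t+1}\le(1-2/\tau_t)v_t+C'\gamma^2/\tau_t^2 .
\]
Since $(\tau_t-1)/\tau_t^2\le1/\tau_{t+1}$, induction shows that $v_t\le v_0\prod_{k<t}(1-2/\tau_k)+C'\gamma^2/\tau_t$. In particular,
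\[
v_{2n}\le Ce^{-cI/\chi}+C\gamma^2/I .
\]
The map $(x,h)\mapsto(x/\|x\|,\|x\|^2h)$ is $C$-Lipschitz on $\mathcal C$. It sends $(x^\sharp,h^\sharp)$ to $(a\xs,\hs)$ with $|a|=1$, so $\dist^2(x_0,h_0)\le CV$. Finally, $\chi\le2N$ and~\eqref{eq:sample} give $CIe^{-cI/\chi}\le N^{-20}$ for large $C_0$. Undoing the scaling proves the theorem.
\end{proof}

\section{Proofs of Theorems~\ref{thm:rgd} and~\ref{thm:noise}}\label{app:rgd}

We have $|a_{i\ell}(uv^H)|\le\|g_i\|_\infty^2\|u\|\|v\|$ and $\sum_\ell|b_{i\ell}^\top h|^2=N\|P_iBh\|^2$. For $q=10\log N$, the variable $I^{-1}\sum_i\|g_i\|_\infty^4\|P_iB\|^2$ has $L^q$ norm at most $C\log^2N$. By Markov's inequality, with high probability all $u,v,h$ satisfy
\begin{equation}\label{eq:Gamma}
\|\cL^\omega(uv^H\circ h)\|\le\Gamma\|u\|\|v\|\|h\|,\qquad\Gamma=C\sqrt N\log N\le CN .
\end{equation}
We work on this event, on $\Omega$, and on the event of Theorem~\ref{thm:local}. Define
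\[
\tilde\xi=(\sqrt{\omega_\ell/I}\,\xi_{i\ell})_{i,\ell},\qquad
\nu=\sup_{\cT\in\TT,\ \|\cT\|_F\le1}|\ip{\cL^\omega\cT}{\tilde\xi}| .
\]

\begin{Lemma}\label{lem:step}
Let $d=\dist(x_t,h_t)$ and $0<\mu\le1/\Lambda$. If $\Gamma^2d+\Gamma\|\tilde\xi\|\le cs$ for a small universal $c$, then
\[
\dist(x_{t+1},h_{t+1})\le(1-\mu/1024)\,d+\mu\nu .
\]
\end{Lemma}
\begin{proof}
Rescale so that $s=1$, and write $(x,h)=(x_t,h_t)$. Rotate $\xs$ so that $(\xs)^Hx\ge0$; this changes neither $\cT^\star$ nor $\TT$. Give pairs $(u,v)$ the squared norm $2\|u\|^2+\|v\|^2$. With $\Pi_x=\Id-xx^H$, define the real-linear map
\[
J_{x,h}(u,v)=\cL^\omega\big((\Pi_xu\,x^H+x(\Pi_xu)^H)\circ h+xx^H\circ v\big),
\]
and let $J=J_{\xs,\hs}$. Since the loss is invariant under the phase of $x$, the update before retraction is $(x,h)-\mu J_{x,h}^*r$. Here $r=\cL^\omega(xx^H\circ h-\cT^\star)-\tilde\xi$.

Let $e=(x-\xs,h-\hs)$, whose norm is $d$. Write $e=e_0+e_1$, where $e_1=(-\tfrac12\|x-\xs\|^2\xs,0)$ lies in $\ker J$ and the first component of $e_0$ is orthogonal to $\xs$. Then $\|e_1\|^2\le d^2/2$. On the subspace $\{u^H\xs=0\}$, which $J^*J$ preserves, Theorem~\ref{thm:local} places its spectrum in $[1/128,\Lambda]$. Therefore
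\[
\|e-\mu J^*Je\|\le(1-\mu/512)\,d .
\]

Expanding into rank-one terms and using~\eqref{eq:Gamma}, we have
\[
\|J\|\le C\Gamma,\qquad\|J_{x,h}-J\|\le C\Gamma d,\qquad\|r+\tilde\xi-Je\|\le C\Gamma d^2 .
\]
Since $\|J^*\tilde\xi\|\le\nu$, it follows that
\[
\|J_{x,h}^*r-J^*Je\|\le C(\Gamma^2d+\Gamma\|\tilde\xi\|)d+\nu\le d/1024+\nu .
\]
The updated $x$ has norm at least one. The retraction is thus the projection onto the unit ball, which does not increase the distance to $\xs$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rgd}]
By Theorem~\ref{thm:init} and Markov's inequality, $\Gamma^2\dist(x_0,h_0)\le cs$ with high probability. Apply Lemma~\ref{lem:step} inductively, with $\tilde\xi=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
We have $\EE\|\tilde\xi\|^2\le\gamma^2$. Summing over an orthonormal basis of $\TT$ and using~\eqref{eq:pop} gives $\EE\nu^2\le4\gamma^2(N+K)/m$. By Theorem~\ref{thm:init} and Markov's inequality, outside a further event of probability $\eps$,
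\[
\dist^2(x_0,h_0)\le\frac{3(N^{-20}\|\hs\|^2+C\gamma^2)}{\eps I},\qquad
\|\tilde\xi\|^2\le\frac{3\gamma^2}\eps,\qquad
\nu^2\le\frac{12\gamma^2(N+K)}{\eps m}.
\]
The first bound proves (a), since $1/I=N/m$.

In case (b), $\gamma/\sqrt\eps\le c_0N^{-2}s$. For small $c_0$ and large $C_0$, the hypothesis of Lemma~\ref{lem:step} then holds whenever $d\le\max\{\dist(x_0,h_0),1024\nu\}$. The lemma preserves this inequality, so it applies at every step. Summing the recursion gives
\[
\dist(x_t,h_t)\le(1-\mu/1024)^t\dist(x_0,h_0)+1024\nu ,
\]
which proves (b).
\end{proof}

\end{document}
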